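# Rank-Weighted Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study upper confidence bounds on the true risk $R(h)$ of a classifier that is selected and evaluated on the same $n$ examples. The Distribution-Dependent Weighted Union Bound (DDWUB) of Oneto and Ridella discounts a competitor only when it trails by a margin that grows with the number $m$ of hypotheses. We show that $m$ can be removed altogether. It suffices to count the competitors within $t$ errors of $h$, where the window $t$ may be chosen from the data and may be as short as one error. For finite and countable classes we obtain an exact binomial inequality that contains the union bound. We also find the exactly optimal monotone bound, based on the two smallest error counts, that is valid given the identity of the winner. For general classes we obtain a closed form that is optimal up to universal constants for every profile of counts, and we identify the optimal leading constant in the moderate deviation regime. For $m\ge24$ the new bounds can be combined with DDWUB at no cost in confidence. They beat, by an unbounded factor, every bound that uses only the marginal laws of the empirical errors.

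**Keywords:** union bound; distribution-dependent weights; empirical risk minimization; winner's curse; lower bounds

## 1. Introduction

The training error of a selected classifier is optimistic, and a generalization bound must quantify this optimism. The Union Bound (UB) does so by charging for every hypothesis that was available. Its refinements stop charging for hypotheses that are shown to be worse than the selected one, but showing this is itself a multiple comparison over the whole class. We prove that this step is unnecessary: a hypothesis is unlikely to overfit unless many others follow closely behind it on the sample.

Let $S=((X_1,Y_1),\dots,(X_n,Y_n))$, with $n\ge2$, be an i.i.d. sample from a distribution $\mu$, and let $\mathcal H$ be a class of classifiers fixed in advance. The *error set* of $h$ is $\{i:h(X_i)\ne Y_i\}$, and $K(h)$ is its size. Put $\hat R(h)=K(h)/n$ and $R(h)=\mathbb P\{h(X)\ne Y\}$, and let $\hat h$ be an empirical minimizer. We use two observable counts:

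$$M(k)=\#\{h\in\mathcal H:K(h)\le k\},\qquad N(k)=\#\{\text{distinct error sets of size at most }k\}\le M(k).$$

Throughout, $\delta\in(0,1)$, and $b_r$ and $F_r$ are the mass and distribution functions of $\mathrm{Bin}(n,r)$.

Suppose first that $\mathcal H=\{h_1,\dots,h_m\}$, and let $\mathtt L$ and $\mathtt U$ be the one-sided Clopper–Pearson bounds [2]. The two-sided UB gives $R_i\le\mathtt U(\hat R_i,\delta/2m)$. Oneto and Ridella [1] replace $1/m$ by

$$f_i(r)=\frac{e^{-\gamma\max[\theta,r_i]}}{\sum_je^{-\gamma\max[\theta,r_j]}},$$

where $\gamma\ge0$ and $\theta$ is a function of $\min_jr_j$.

**Theorem 1** (DDWUB [1])**.** *With probability at least $1-\delta$, the vector of true risks belongs to*

$$\mathcal C=\left\{r\in[0,1]^m:\ \mathtt L\left(\hat R_j,\tfrac{\delta}{2m}\right)\le r_j\le\mathtt U\left(\hat R_j,\tfrac{\delta f_j(r)}2\right)\ \forall j\right\},$$

*and hence $R_i\le\mathtt U^{\rm DD}_i:=\sup\{r_i:r\in\mathcal C\}$ for all $i$.*

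The main guarantee of [1], its Theorem 5, gives conditions under which this weighting is never looser than the UB for $\hat h$. The extension to infinite classes is left open there.

We propose a Rank-Weighted Union Bound (RWUB). It retains that guarantee, but it needs no information about the hypotheses beyond a short window, not even their number. In its sharp form it reads

$$R(h)\le\hat R(h)+(1+o(1))\min_g\left[\frac g{2n}+\hat R(h)\big(1-\hat R(h)\big)\frac{\ln\big(N(K(h)+g)/\delta\big)}g\right].\tag{1}$$

Theorems 5 and 6 give the range in which (1) holds and show that it cannot be improved there.

The closest earlier results fall into three groups.

- The shell decomposition bound [3], and the Bonferroni forms of locally simultaneous inference [4] and of the zoom correction [5], use only the marginal laws of the empirical errors. Section 5 shows that no such method can match RWUB.
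- Shi and Barber [6] give two-sided intervals for a Gaussian winner, with gap thresholds that do not depend on $m$. They pay for $j$ candidates when the winner leads candidate $j+1$ by a threshold of order $\sqrt{\ln j}$ standard deviations, and for all $m$ when no such gap occurs. Our bounds are one-sided, need no Gaussian model, and also exploit gaps far below one standard deviation. Painsky [7] treats dependent binomials, but his target is the identity of the best hypothesis.
- Localized entropy and Rademacher bounds [8–10] cover infinite classes. They inspect a window at least as wide as the deviation they certify, whereas ours can be much narrower.

Several ingredients come from other work. The probability of being selected is the ideal prior of PAC-Bayes theory [11]. Truncated distribution functions are standard in conditional selective inference, and truncation at a midpoint occurs in rank verification [12,13]. Counts of near-optimal candidates replace the class size in private selection [14], and they are related to the size of Gaussian suprema in [15]. Moments of the risk are used for scenario programs and compression schemes [16,17], and a ghost sample consisting only of errors appears in [18]. Lemma 2 borrows the averaging behind the Elias–Bassalygo bound [19] and dependent random choice [20].

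Section 2 treats countable classes and Section 3 general ones. Section 4 gives the lower bounds, Section 5 compares RWUB with earlier bounds, and Section 6 concludes. Known results, proofs and technicalities are in Appendices A–C.

## 2. Rank-Weighted Union Bound: Simplified Setting

In this section $\mathcal H$ is finite or countable. We assign weights to the positions in the empirical ranking, and each hypothesis receives the expected weight of its position. This weight depends on $\mu$. It can nevertheless be controlled from one sample, because replacing $s$ examples changes the difference of two error counts by at most $2s$.

**Theorem 2** (RWUB)**.** *Let $a_1\ge a_2\ge\dots\ge0$ satisfy $\sum_{i\le|\mathcal H|}a_i\le1$, and put $a_\infty=0$. With probability at least $1-\delta$, for all $h\in\mathcal H$ and all integers $s\ge0$,*

$$F_{R(h)}\big(K(h)\big)\ \ge\ \delta\,a_{M(K(h)+2s)}\,F_{R(h)}\big(K(h)+s\big).\tag{2}$$

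The resulting upper bound is the supremum of the values of $R(h)$ that satisfy (2) for every $s$. Nothing is paid for the choice of $s$.

Taking $a_i=1/m$ and $s=n$ recovers the one-sided UB. With

$$a_i=\frac1{2m}+\frac1{2i(i+1)},\tag{3}$$

the first summand ensures that the bound never exceeds $\mathtt U(\hat R(h),\delta/2m)$, which is the guarantee of [1]. The second summand gives a bound in which $m$ does not appear.

**Example 1.** Let $n=100$, $m=10^5$ and $\delta=0.05$. Suppose that two hypotheses make no errors and all the others make 21. The UB gives $0.141$. DDWUB does no better, since the constant vector with this value lies in $\mathcal C$. With (3) and $s=10$, inequality (2) implies $(1-R)^{100}\ge F_R(10)/240$. Hence $R(\hat h)<0.054$, and this conclusion holds for every $m$.

The same argument gives a guarantee that union bounds do not provide: validity given which hypothesis won. For this guarantee the optimal bound can be found exactly. For integers $0\le k_1<k_2\le n$, let

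$$\bar k=\left\lceil\frac{k_1+k_2}2\right\rceil-1,\qquad\mathtt V(k_1,k_2)=\sup\{r<1:F_r(k_1)\ge\delta F_r(\bar k)\}.$$

**Theorem 3.** *Let $|\mathcal H|\ge2$, let $K_{(1)}\le K_{(2)}$ be the two smallest error counts, and let $A_h$ be the event that $h$ is the unique empirical minimizer. Whenever $\mathbb P\{A_h\}>0$,*

$$\mathbb P\{R(h)\le\mathtt V(K_{(1)},K_{(2)})\mid A_h\}\ge1-\delta.$$

*Conversely, suppose that $\mathtt V'$ has this property for all finite classes and all $\mu$, and is nondecreasing in $k_1$ and nonincreasing in $k_2$. Then $\mathtt V'(k_1,k_2)\ge\mathtt V(k_1,k_2)$ whenever $k_1+k_2\le n$.*

## 3. Rank-Weighted Union Bound: General Setting

For continuously parametrized classes $M$ is usually infinite, so we now rank error sets. We assume only the usual measurability condition: every member of $\mathcal H$ is a pointwise limit of a sequence from a fixed countable subclass. The VC dimension may be infinite. The argument has three steps.

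- Lemma 1 turns the $t$-th moment of the risk into a counting problem.
- Theorem 4 bounds the count directly and gives a closed form.
- Lemma 2 bounds it more precisely, and Theorem 5 deduces (1).

For a sample $W$ of size $n+t$ and a set $D$ of $t$ indices, $W\setminus D$ denotes the sample of size $n$ that remains after deleting them.

**Lemma 1.** *Suppose that a measurable rule assigns to some samples $S$ a hypothesis $h_S$ and a weight $\varphi(S)>0$, and put $\varphi=0$ on the other samples. Let $W\sim\mu^{n+t}$. Let $\mathcal F$ be the family of $t$-sets $D$ such that $h_{W\setminus D}$ is defined and errs at every index in $D$. Then*

$$\binom{n+t}t\,\mathbb E\big[\varphi(S)R(h_S)^t\big]=\mathbb E\sum_{D\in\mathcal F}\varphi(W\setminus D).$$

**Theorem 4.** *Fix integers $t,J\ge1$. With probability at least $1-\delta$, every $h\in\mathcal H$ with $N(K(h)+t)\le J$ satisfies*

$$R(h)\le\frac{K(h)+2t}{n+t}\left(\frac J\delta\right)^{1/t}.$$

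Both parameters may be chosen from the data at a logarithmic price.

**Corollary 1.** *With probability at least $1-\delta$, for all $h\in\mathcal H$ and all integers $t\ge1$,*

$$R(h)\le\frac{K(h)+2t}{n+t}\,e^{\Lambda_t/t},\qquad\Lambda_t=\ln\frac{2N\,t(t+1)(3+\log_2N)^2}\delta,\qquad N=N(K(h)+t).$$

*In particular, $R(h)\le\hat R(h)+6t/n+2\hat R(h)\Lambda_t/t$ whenever $\Lambda_t\le t$.*

The optimal constants come from the following combinatorial statement.

**Lemma 2.** *For every $\eta\in(0,1/4]$ there are $c_0>0$ and $C\ge1$ with the following property. Let $t,v,w,J$ be positive integers with $v\le w$, $t\le c_0v$ and $\ln(Jw)\le c_0t$. Let $\mathcal F$ be a family of $t$-subsets of $[w]=\{1,\dots,w\}$, and attach to each $D\in\mathcal F$ a set $E_D$ of size $v$ with $D\subseteq E_D\subseteq[w]$. Say that $D$ sees $D'$ if*

$$|D\cap E_{D'}|\ge(v/w-\eta)\,t.$$

*Suppose that, for each $D\in\mathcal F$, the set $E_{D'}\setminus D$ takes at most $J$ values as $D'$ ranges over the members seen by $D$. Then*

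$$|\mathcal F|\le C\,J^{1+\eta}\,e^{\eta t^2/v}\binom vt.$$

**Theorem 5.** *For every $\eta>0$ there is $c>0$, depending only on $\eta$, such that the following holds with probability at least $1-\delta$. For every $h\in\mathcal H$ with $\hat R(h)\le1/2$ and every integer $g$ with*

$$\frac\Lambda c\le g\le cK(h),\qquad\text{where }\ \Lambda=\ln\frac{n^4N(K(h)+g)}\delta,$$

*we have*

$$R(h)\le\hat R(h)+(1+\eta)\left[\frac g{2n}+\hat R(h)\big(1-\hat R(h)\big)\frac\Lambda g\right].$$

## 4. Matching Lower Bounds

We assess optimality separately for each shape of the ranking. A *profile* consists of an integer $0\le k\le n/2$ and positive integers $J_0\le J_1\le\cdots$. Put $\hat r=k/n$. A sample *fits* the profile if $K(\hat h)\le k$ and $N(k+g)\le J_g$ for all $g\ge0$. Define

$$u^*=\sup\big\{r:\ \mathbb P\{S\text{ fits and }R(\hat h)\ge r\}>\delta\ \text{ for some }(\mu,\mathcal H)\big\}.$$

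For every $r<u^*$, any bound valid at level $1-\delta$ must return at least $r$ on some fitting sample. This includes bounds that know $\mathcal H$ and use the entire sample.

**Lemma 3.** *Let $\delta\le1/20$, let $G\ge0$ be an integer, and let $r=(k+G)/n<1$. If $12\delta F_r(k+g)\le J_gF_r(k)$ for $1\le g\le G$, then $u^*\ge r$. This is witnessed by a finite class, even if $N$ is replaced by $M$ in the definition of fitting.*

**Theorem 6.** *Let $\delta\le1/20$.*

*(i) Put $\bar u(\delta)=\min\big[1,\inf_{t\ge1}\frac{k+2t}{n+t}(J_t/\delta)^{1/t}\big]$. For every $n$ and every profile,*

$$\frac{\bar u(24\delta)-\hat r}{55}-\frac1n\ \le\ u^*-\hat r\ \le\ \bar u(\delta)-\hat r.$$

*(ii) Put $\ell_g=\ln\frac{J_g}{24\delta}$, and let the integer $g_*$ attain*

$$\varepsilon=\min_{g\ge1}\left[\frac g{2n}+\hat r(1-\hat r)\frac{\ell_g}g\right].$$

*Along any sequence of sample sizes, levels and profiles with $\varepsilon/\hat r\to0$ and $\ell_{g_*}/\ln n\to\infty$,*

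$$u^*-\hat r=(1+o(1))\,\varepsilon.$$

*Moreover, Corollary 1 and Theorem 5, each used at level $\delta/2$, together return at most $\hat r+(1+o(1))\varepsilon$ on every fitting sample, without knowing the profile.*

**Example 2.** Fix $\delta$ and let $k=n/4$. Take $J_g=\lceil\exp(n^{1/8})\rceil$ for $g\le n^{1/4}$, and impose no restriction beyond that, so $J_g=2^n$. Then $u^*-1/4\sim\frac3{16}n^{-1/8}$. The window of $n^{1/4}$ errors is far shorter than the standard deviation of a single error count, yet it certifies a vanishing generalization gap.

## 5. What About DDWUB and the Shell Decomposition Bounds?

We first show that the upper bounds of DDWUB leave part of their confidence unused.

**Theorem 7.** *If $m\ge24$, then for every $\gamma\ge0$ and every function $\theta$,*

$$\mathbb P\{R_i\le\mathtt U_i^{\rm DD}\ \forall i\}\ge1-\tfrac34\delta.$$

*Consequently, the minimum of DDWUB at level $\delta$ and the bound of Theorem 2, Corollary 1 or Theorem 5 at level $\delta/4$ holds with probability at least $1-\delta$. It is no looser than DDWUB on any sample.*

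The gain can be arbitrarily large, and no other choice of weights in DDWUB would recover it. Call a function $B(K_1,\dots,K_m)$ a *marginal bound* if it bounds the risk of the minimizing index with probability at least $1-\delta$ under every joint law with $K_i\sim\mathrm{Bin}(n,R_i)$. The UB, DDWUB, the shell bound [3] and the Bonferroni forms of [4,5] are marginal bounds, since their proofs use nothing else about the joint law.

**Theorem 8.** *Let $\delta<1/2$, let $0\le k<k'<n$ be integers, and suppose that $mF_{k'/n}(k)\ge1/2$. Every marginal bound is at least $k'/n$ on some vector with one entry at most $k$ and all other entries at least $k'$.*

For instance, take $k=0$ and $k'=\lfloor\frac12\ln m\rfloor$, and suppose that $\lceil\ln(1/\delta)\rceil<k'\le n/2$. The hypothesis holds because $F_{k'/n}(0)\ge e^{-2k'}\ge1/m$. Thus every marginal bound reaches $\lfloor\frac12\ln m\rfloor/n$ on one of these vectors. On all of them, Theorem 4 with $J=1$ and $t=\lceil\ln(1/\delta)\rceil$ gives

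$$R(\hat h)\le\frac{2e\lceil\ln(1/\delta)\rceil}n.$$

When $\ln m$ is proportional to $n$, the first bound is a constant and the second is $O(1/n)$.

## 6. Conclusions and Discussion

The price of selecting a classifier can be read from a short initial segment of the empirical ranking. The resulting bounds keep the guarantee of DDWUB, do not involve the size of the class, and match lower bounds profile by profile. They escape the barrier of Theorem 8 because they use the fact that all hypotheses are evaluated on one i.i.d. sample.

Our results concern upper bounds for the 0–1 loss. Theorems 2–4 are explicit, whereas the constant $c$ produced by the proof of Theorem 5 is too small for numerical use. Theorem 7 refers to the exact value of the optimization problem that defines DDWUB (Lemma 5 of [1]), rather than to the algorithms proposed there for evaluating it. Outside the regime of Theorem 6(ii), we determine $u^*$ only up to the constants in part (i).

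## Appendix A. Known Results

**Theorem A1** ([21])**.** *If $X\sim\mathrm{Bin}(n,r)$ and $nr$ is an integer, then $nr$ is a median and a mode of $X$. Thus $\mathbb P\{X\le nr\}\ge1/2$, $\mathbb P\{X\ge nr\}\ge1/2$ and $\mathbb P\{X=nr\}\ge1/(n+1)$.*

**Theorem A2** ([22])**.** *Let $\omega_1,\dots,\omega_l$ be independent and uniform on $[0,1]$. With probability $1/2$, $\#\{i:\omega_i\le x\}<2lx$ for all $x\in(0,1]$.*

**Theorem A3** (Shearer [23])**.** *If each point of a finite set lies in at least $l-1$ of the subsets $A_1,\dots,A_l$, then every family $\mathcal E$ of subsets of that set satisfies $|\mathcal E|^{l-1}\le\prod_i|\{E\cap A_i:E\in\mathcal E\}|$.*

## Appendix B. Proofs

**Proof.** (Theorem 2) Fix $h$ and put $r=R(h)$. If $r\in\{0,1\}$, the left side of (2) is almost surely 1, so assume $0<r<1$.

Independently draw $Z_1^+,\dots,Z_n^+$ from $\mu$ conditioned on $h$ erring, $Z_1^-,\dots,Z_n^-$ from $\mu$ conditioned on $h$ being correct, and a uniform permutation $\pi$. For $0\le k\le n$, let $S^k$ have $Z_i^+$ in position $i$ if $\pi(i)\le k$, and $Z_i^-$ otherwise. If $K\sim\mathrm{Bin}(n,r)$ is independent of this chain, then $S^K\sim\mu^n$. We may therefore take $S=S^K$, and then $K(h)=K$. The chain has the following property:

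$$\text{from }S^k\text{ to }S^{k+1}\text{, each difference }K(h')-K(h)\text{ decreases by }0,\ 1\text{ or }2.\tag{A1}$$

Let $\mathrm{rk}_h(S)$ be the number of hypotheses that make no more errors than $h$ on $S$, and set

$$w_h=\sum_kb_r(k)\,a_{\mathrm{rk}_h(S^k)}.$$

By (A1), $\mathrm{rk}_h(S^k)\le M(K+2s)$ for every $k\le K+s$. Hence $w_h\ge a_{M(K+2s)}F_r(K+s)$ for all $s$, and a failure of (2) for $h$ implies $F_r(K)<\delta w_h$. Since $K$ is independent of $w_h$ and $\mathbb P\{F_r(K)<x\}\le x$, this event has probability at most

$$\delta\,\mathbb Ew_h=\delta\,\mathbb Ea_{\mathrm{rk}_h(S)}.$$

List the hypotheses of finite rank by increasing error count. The $i$-th has rank at least $i$, so $\sum_ha_{\mathrm{rk}_h(S)}\le1$. Summing over $h$ completes the proof. □

**Proof.** (Theorem 3) If $R(h)=0$ there is no failure, and if $R(h)=1$ then $\mathbb P\{A_h\}=0$. Otherwise use the same chain. By (A1), $h$ is the unique minimizer on $S^k$ exactly when $k\le T$, for some $T\ge-1$ determined by the chain. Hence $\mathbb P\{A_h\}=\mathbb EF_r(T)$.

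On $A_h$, (A1) also gives $T\ge K+\lfloor(K_{(2)}-K-1)/2\rfloor=\bar k$. A failure on $A_h$ therefore implies $F_r(K)<\delta F_r(T)$, which has probability at most $\delta\,\mathbb EF_r(T)$. This proves validity.

For the converse, take $0<r<\mathtt V(k_1,k_2)$. The ratio $F_r(k_1)/F_r(\bar k)$ is either identically 1 or strictly decreasing in $r$, so it exceeds $\delta$. Give mass $r$ to a point $0$, spread the remaining mass uniformly over $[q]$, and make the label constant. Let $h$ err only at $0$. For each $A\subseteq[q]$ of size $n-k_1-k_2$, include a rival that errs exactly on $[q]\setminus A$.

As $q\to\infty$, with probability tending to 1 no point of $[q]$ is sampled twice. The best rival then makes $\max[0,k_1+k_2-K]$ errors, so $h$ is the unique minimizer exactly when $K\le\bar k$. When $K\le k_1$, monotonicity makes the reported bound at most $\mathtt V'(k_1,k_2)$. If this value were below $r$, the conditional failure probability would be at least $F_r(k_1)/F_r(\bar k)-o(1)>\delta$. □

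For the results of Section 3 we may assume that $\mathcal H$ is countable. Indeed, if $h_j\to h$ pointwise, then $h_j$ eventually has the same error set as $h$, and $R(h_j)\to R(h)$. When applying Lemma 1, we write $E_D$ for the error set of $h_{W\setminus D}$ on all of $W$, so that $D\subseteq E_D$.

**Proof.** (Lemma 1) For fixed $D$, the sample $W\setminus D$ has law $\mu^n$. Given this sample, $h_{W\setminus D}$ errs on all of $D$ with probability $R(h_{W\setminus D})^t$. Sum over $D$. □

**Proof.** (Theorem 4) On the failure event, let $h_S$ be the first violating hypothesis, let $K=K(h_S)$, and put $\varphi(S)=1/\binom{K+2t}t$. A violation forces $K+t<n$, so

$$\frac{\binom{K+2t}t}{\binom{n+t}t}=\prod_{i=1}^t\frac{K+t+i}{n+i}\le\left(\frac{K+2t}{n+t}\right)^t<\frac\delta J\,R(h_S)^t.$$

The left side of the identity in Lemma 1 is thus at least $J/\delta$ times the failure probability. It remains to prove that, for every $W$,

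$$\sum_{D\in\mathcal F}\binom{|E_D|+t}t^{-1}\le J.\tag{A2}$$

Assume that $\mathcal F$ is nonempty, and choose $D_0\in\mathcal F$ maximizing $|E_{D_0}|$. Each $E_D\setminus D_0$ is an error set on the sample $W\setminus D_0$. Its size is at most $|E_{D_0}|$, which is $t$ plus the number of errors of $h_{W\setminus D_0}$ on that sample. Hence $E_D\setminus D_0$ takes at most $J$ values.

Fix one value $T$. Every $D$ producing it lies in $T\cup D_0$, so there are at most $\binom{|T|+t}t$ such sets. Each has $|E_D|\ge|T|$. Their total contribution to (A2) is therefore at most 1. □

**Proof.** (Corollary 1) Apply Theorem 4 for all $t\ge1$ and $J=2^i$, $i\ge0$, at level $\delta/[t(t+1)(i+1)(i+2)]$. Then take $i=\lceil\log_2N\rceil$. The last claim follows from $e^x\le1+2x$ on $[0,1]$. □

**Proof.** (Lemma 2) Assume that $\mathcal F$ is nonempty. Put

$$\rho=\frac vw,\qquad\alpha=\frac tv,\qquad l=\lceil1/\eta\rceil+1,\qquad\beta=(\eta/2)^l,\qquad\xi=\frac{\beta\eta}{8l^2},$$

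and require $c_0\le\xi$. We use the following observation twice.

(∗) If $D,D'$ are random members of $\mathcal F$ with $\mathbb E|D\cap E_{D'}|\ge(\rho-\eta/2)t$, then $D$ sees $D'$ with probability at least $\eta/2$.

This is trivial if $\rho\le\eta$, and otherwise follows from $|D\cap E_{D'}|\le t$.

For $D$ uniform on $\mathcal F$, let $p_x=\mathbb P\{x\in D\}$ and $q_x=\mathbb P\{x\in E_D\}$. Then $\sum_xp_x=\alpha\sum_xq_x=t$. Put $\Delta=\sum_x|p_x-\alpha q_x|$.

*Case 1: $\Delta\le\xi t$.* Cauchy–Schwarz gives $\sum_xq_x^2\ge v^2/w$. For independent uniform $D,D'$ we therefore have

$$\mathbb E|D\cap E_{D'}|=\sum_xp_xq_x\ge(\rho-\xi)t,\qquad\mathbb E|D\cap D'|=\sum_xp_x^2\le(\alpha+\xi)t\le2\xi t.$$

Draw $D_1,\dots,D_l$ independently and uniformly from $\mathcal F$. Let $\mathcal G$ consist of the members seen by all of them, and let $B$ consist of the points that lie in at least two of them. By (∗) and Jensen's inequality, $\mathbb E|\mathcal G|\ge\beta|\mathcal F|$. Also $\mathbb E|B|\le l^2\xi t$, so $\mathbb P\{|B|>\eta t/2\}\le\beta/4$. We can thus fix a choice with $|B|\le\eta t/2$ and $|\mathcal G|\ge\beta|\mathcal F|/2$.

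The sets $[w]\setminus(B\cup D_i)$ cover each point of $[w]\setminus B$ at least $l-1$ times. On each of them, the family $\{E_D\setminus B:D\in\mathcal G\}$ has at most $J$ traces. By Theorem A3, this family has at most $J^{l/(l-1)}\le J^{1+\eta}$ members. Given $E_D\setminus B$, the number of possible sets $D$ is at most

$$\binom{v+|B|}t\le\binom vt\exp\left(\frac{t|B|}{v-t}\right)\le\binom vte^{\eta t^2/v}.$$

The claim follows with any $C\ge2/\beta$.

*Case 2: $\Delta>\xi t$.* Put $\lambda=\xi/8$. Call $Q\subseteq[w]$ *small* if $|Q|\le e^{2\lambda}t/\rho$, and let $\mathcal F_Q=\{D\in\mathcal F:E_D\cap Q=D\}$. We first show that, for small $Q$ and every integer $j\ge1$,

$$|\mathcal F_Q|\le(2J/\eta)^j(ej)^{t/j}.\tag{A3}$$

Let $\mathcal G\subseteq\mathcal F_Q$ be nonempty. By Cauchy–Schwarz, independent uniform members of $\mathcal G$ satisfy

$$\mathbb E|D\cap E_{D'}|=\mathbb E|D\cap D'|\ge t^2/|Q|\ge(\rho-\eta/2)t.$$

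By (∗), some $D^*\in\mathcal G$ sees at least a fraction $\eta/2$ of $\mathcal G$. Since $D\setminus D^*=(E_D\setminus D^*)\cap Q$, the set $D\setminus D^*$ is constant on a subfamily of size at least $\eta|\mathcal G|/(2J)$.

Start from $\mathcal G_0=\mathcal F_Q$, assumed nonempty, and repeat this step $j+1$ times. We obtain nested families $\mathcal G_i$ and sets $D_i^*\in\mathcal G_{i-1}$. With $B_i=D_1^*\cap\dots\cap D_i^*$, the set $D\setminus B_i$ is constant on $\mathcal G_i$. Since $|B_1|=t$, some $i\le j$ has $z:=|B_i\setminus D_{i+1}^*|\le t/j$. All members of $\mathcal G_i$ have size $t$ and agree outside $B_i$. Each therefore omits exactly $z$ points of $B_i$, as $D^*_{i+1}$ does. Hence $|\mathcal G_i|\le\binom tz\le(ej)^{t/j}$, which proves (A3).

Next let $A=\{x:p_x>\alpha q_x\}$. The variable $|D\cap A|-\alpha|E_D\cap A|$ is at most $t$ and has mean $\Delta/2>\xi t/2$. It is therefore at least $\xi t/4=2\lambda t$ for at least a fraction $2\lambda$ of $\mathcal F$. Call these members *biased*.

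Form a random set $Q$ by including points independently, with probability $\alpha$ outside $A$ and probability $\alpha e^\lambda/(1-\alpha+\alpha e^\lambda)$ inside $A$. For biased $D$,

$$\mathbb P\{Q\cap E_D=D\}=\frac{\alpha^t(1-\alpha)^{v-t}\,e^{\lambda|D\cap A|}}{\big(1+\alpha(e^\lambda-1)\big)^{|E_D\cap A|}}\ge\frac{e^{\lambda^2t}}{(v+1)\binom vt}.$$

Here we used $e^\lambda-1\le\lambda+\lambda^2$, $\alpha|E_D\cap A|\le t$ and Theorem A1.

The variable $|Q\setminus E_D|$ is independent of $Q\cap E_D$ and has mean at most $\alpha e^\lambda(w-v)$. By Markov's inequality, it is at most $\alpha e^{2\lambda}(w-v)$ with probability at least $1-e^{-\lambda}\ge\lambda/2$. When both events occur, $Q$ is small and $D\in\mathcal F_Q$. Summing over biased $D$ and using (A3) gives

$$\lambda^2|\mathcal F|\,\frac{e^{\lambda^2t}}{(v+1)\binom vt}\le(2J/\eta)^j(ej)^{t/j}.$$

Choose $j$ with $\ln(ej)/j\le\lambda^2/2$. Since $w\ge2$ and $\ln(Jw)\le c_0t$, a sufficiently small $c_0=c_0(\eta)$ ensures that $(w+1)(2J/\eta)^j\le e^{\lambda^2t/2}$. Then $|\mathcal F|\le\lambda^{-2}\binom vt$. Take $C=\max[2/\beta,\lambda^{-2}]$. □

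**Proof.** (Theorem 5) Take $c_0$ and $C$ from Lemma 2 for a small parameter $\eta_0$, and let $c$ be small in terms of them. Consider the triples of positive integers $(k,g,J)$ with

$$k\le n/2,\qquad g\le ck,\qquad J\in\{1,2,4,\dots,2^n\},\qquad\ln(n^3J)\le cg.$$

There are at most $n^3$ of them, and each satisfies $n\ge g\ge1/c$. Fix one, and put

$$\hat r=\frac kn,\qquad t=\left\lfloor\frac g{1-\hat r+\eta_0}\right\rfloor,\qquad v=k+t,\qquad w=n+t.$$

Then $g/2\le t\le2g$, so the numerical conditions of Lemma 2 hold when $2c\le c_0$.

For $u>0$, let $\Omega_u$ be the event that $N(k+g)\le J$ and some $h$ has $K(h)=k$ and $R(h)>u$. Apply Lemma 1 with the first such $h$ and $\varphi=\mathbb 1_{\Omega_u}$. If $D$ sees $D'$, then $v/w\ge\hat r$ gives

$$|E_{D'}\setminus D|\le k+t-(\hat r-\eta_0)t\le k+g.$$

So $E_{D'}\setminus D$ is one of at most $J$ error sets on $W\setminus D$, and Lemma 2 applies. Moreover,

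$$\frac{\binom vt}{\binom wt}=\prod_{i=1}^t\frac{k+i}{n+i}\le\hat r^{\,t}\prod_{i=1}^t\left(1+\frac{(1-\hat r)i}k\right)\le\hat r^{\,t}\exp\left(\frac{(1-\hat r)t(t+1)}{2k}\right).$$

Since $u^t\,\mathbb P\{\Omega_u\}\le\mathbb E|\mathcal F|/\binom wt$, we get $\mathbb P\{\Omega_u\}\le\delta/n^3$ for $u=\hat re^x$, where

$$x=\frac{(1-\hat r)(t+1)}{2k}+\frac{\eta_0t}k+\frac{\ln(Cn^3J^{1+\eta_0}/\delta)}t.$$

With probability at least $1-\delta$, none of these events occurs. Given $h$ and $g$ as in the statement, take $k=K(h)$ and let $J$ be the least power of two with $J\ge N(k+g)$. This is one of our triples, and $\ln(Cn^3J^{1+\eta_0}/\delta)\le(1+\eta_0)\Lambda$ because $n\ge2C$. We also have $(1-\hat r)t\le g$ and $1/t\le(1+2\eta_0)(1-\hat r)/(g-2)$. Hence, with absolute implied constants,

$$x\le\big(1+O(\eta_0+c)\big)\left[\frac g{2k}+\frac{(1-\hat r)\Lambda}g\right]=O(c).$$

It follows that $R(h)-\hat r\le\hat r(e^x-1)\le(1+O(c))\hat rx$. Choose $\eta_0$, and then $c$, small enough. □

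**Proof.** (Lemma 3) Put $f=F_r(k)$. If $f>\delta$, a single hypothesis of risk $r$ suffices. Otherwise $G\ge1$, and we claim that

$$6\delta F_r(k+g)\le J_gf\qquad\text{for all }g\ge0.$$

This is clear for $g\le G$. For $g>G$ it follows from $F_r(k+G)\ge1/2$ and $J_g\ge J_G$.

Take $m=\lceil3\delta/f\rceil$ hypotheses whose losses are independent Bernoulli$(r)$ variables. Represent their error counts by independent uniform variables, so that $K_i\le x$ exactly when $\omega_i\le F_r(x)$. Let $\Omega_j$ be the event that

- $\omega_j\le f$, and $\omega_i>f$ for all $i\ne j$;
- $\#\{i\ne j:\omega_i\le x\}<2(m-1)x$ for all $x\in(0,1]$.

By Theorem A2, $\mathbb P\{\Omega_j\}\ge f(1/2-(m-1)f)\ge0.35f$. These events are disjoint, so their union has probability at least $1.05\delta$. On $\Omega_j$, the number of other hypotheses with at most $k+g$ errors is strictly less than $6\delta F_r(k+g)/f\le J_g$. Thus $M(k+g)\le J_g$ for all $g$, the sample fits, and $R(\hat h)=r$. □

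**Proof.** (Theorem 6) (i) On a fitting sample, $K(\hat h)\le k$ and $N(K(\hat h)+t)\le J_t$. Theorem 4, applied for each fixed $t$, gives the upper bound.

For the lower bound, put $y=n\bar u(24\delta)-k$. Lemma 3 with $G=0$ gives $u^*\ge\hat r$, so we may assume $y\ge55$. Let $G=\lfloor y/55\rfloor$ and $r=(k+G)/n\le3/4$. For $1\le g\le G$, Proposition A1(b) and the definition of $\bar u$ give

$$\frac{F_r(k+g)}{F_r(k)}\le2\left(\frac{n\bar u(24\delta)}{k+2g}\right)^g\le\frac{J_g}{12\delta}.$$

Lemma 3 now yields $u^*\ge r$.

(ii) Put $\sigma^2=\hat r(1-\hat r)$. Both $g_*/k$ and $\ell_{g_*}/g_*$ are at most $2\varepsilon/\hat r$, so they tend to zero. On a fitting sample, with window $g_*$, the logarithmic terms in Corollary 1 and Theorem 5 are at most $\ell_{g_*}+O(\ln n)=(1+o(1))\ell_{g_*}$. If $K(\hat h)\ge k/2$, Theorem 5 eventually applies for each fixed $\eta$, and letting $\eta\to0$ slowly gives $\hat r+(1+o(1))\varepsilon$. If $K(\hat h)<k/2$, Corollary 1 gives at most $(1/2+o(1))\hat r$. This proves the upper bound and the last assertion.

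For the lower bound, fix $\eta\in(0,1)$ and put $G=\lfloor(1-\eta)n\varepsilon\rfloor$ and $r=(k+G)/n$. The AM–GM inequality gives $n\varepsilon\ge\sqrt{k\ell_{g_*}}$, so $1\le\sqrt k=o(n\varepsilon)$. Also $\hat r(1-r)/\sigma^2\to1$. Eventually, for all $1\le g\le G$,

$$\frac{g\,(G+\sqrt k-g/2)}{n\hat r(1-r)}\le\frac{g\,(n\varepsilon-g/2)}{n\sigma^2}\le\ell_g,$$

where the last step uses the definition of $\varepsilon$. By Proposition A1(c), Lemma 3 applies. Hence $u^*-\hat r\ge G/n=(1-\eta-o(1))\varepsilon$. □

**Proof.** (Theorem 7) Write $\mathbf R$ for the vector of true risks and $L_j=\mathtt L(\hat R_j,\delta/2m)$. Let $i_0$ minimize $R_i$, and put $\nu=\sum_jf_j(\mathbf R)\mathbb 1\{L_j>R_j\}$, so that $\mathbb E\nu\le\delta/2m$. The three events

$$\{L_{i_0}>R_{i_0}\},\qquad\{\nu>1/5\},\qquad\big\{\exists j:R_j>\mathtt U\big(\hat R_j,\tfrac58\delta f_j(\mathbf R)\big)\big\}$$

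have total probability at most $\frac\delta{2m}+\frac{5\delta}{2m}+\frac{5\delta}8\le\frac{3\delta}4$.

Outside them, set $r_j=\max[R_j,L_j]$. Then $\min_jr_j=\min_jR_j$, so $\theta$ is unchanged. In passing from $\mathbf R$ to $r$, no numerator of $f_j$ increases, and the denominator keeps at least $4/5$ of its value. Hence $f_j(r)\le\frac54f_j(\mathbf R)$, and so $R_j\le\mathtt U(\hat R_j,\delta f_j(r)/2)$. By Theorem A1, also $L_j\le\hat R_j\le\mathtt U(\hat R_j,\delta f_j(r)/2)$. Thus $r\in\mathcal C$, and $\mathtt U_i^{\rm DD}\ge r_i\ge R_i$ for all $i$. □

**Proof.** (Theorem 8) Let $r=k'/n$ and $X\sim\mathrm{Bin}(n,r)$. On an event of probability $1/2$, choose one coordinate uniformly and draw it from the law of $X$ given $X\le k$. Draw all other coordinates from the law of $X$ given $X\ge k'$.

Each coordinate thereby receives mass $b_r(x)/(2mF_r(k))\le b_r(x)$ at each $x\le k$. By Theorem A1, it receives mass at most $b_r(x)$ at each $x\ge k'$. We can therefore complete every marginal to $\mathrm{Bin}(n,r)$ on the complementary event. A bound below $r$ on all the stated vectors would fail with probability at least $1/2$. □

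## Appendix C. Technicalities

**Proposition A1.** *Let $0\le k\le n/2$ and $1\le g\le G$ be integers. Put $\hat r=k/n$, $r=(k+G)/n$ and $\Gamma=F_r(k+g)/F_r(k)$, and assume $r\le3/4$. Then:*

*(a) $\displaystyle\Gamma\le\frac1{F_{r'}(k)}\left(\frac{r(1-r')}{r'(1-r)}\right)^g$ for every $0<r'\le r$;*

*(b) $\displaystyle\Gamma\le2\left(\frac{k+55G}{k+2g}\right)^g$;*

*(c) if $k\ge1$, then $\displaystyle\ln\Gamma\le\ln2+\frac{g\,(G+\sqrt k-g/2)}{n\hat r(1-r)}$.*

**Proof.** (a) In terms of the odds $z=r/(1-r)$,

$$z^{-g}\,\Gamma=\frac{\sum_{i=-g}^k\binom n{i+g}z^i}{\sum_{i=0}^k\binom niz^i}.$$

The contribution of $i<0$ decreases in $z$. The rest is the mean of the decreasing sequence $\binom n{i+g}/\binom ni$ under weights proportional to $\binom niz^i$, so it is nonincreasing in $z$. Compare $r$ with $r'$ and use $F_{r'}(k+g)\le1$.

(b) If $k\ge G$, take $r'=\hat r$ in (a), so that $F_{r'}(k)\ge1/2$. Since $n-k-G\ge k/2$, the odds ratio is at most

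$$\left(1+\frac Gk\right)\left(1+\frac{2G}k\right)\le1+\frac{5G}k\le\frac{k+17G}{k+2g}.$$

If $k<G$, then $nz\le8G$. For $k<j\le k+g$,

$$\frac{F_r(j)}{F_r(j-1)}\le1+\frac{b_r(j)}{b_r(j-1)}\le1+\frac{nz}j\le\frac{10G}j.$$

Also $\prod_{j=k+1}^{k+g}j\ge(k+g)^gg!/g^g\ge\big(\frac{k+2g}{2e}\big)^g$. The claim follows because $20e<55$.

(c) Let $\psi(y)=\ln\frac y{1-y}$, $r'=(k+g)/n$ and $\tau=\psi(r')-\psi(\hat r)$. Then

$$\frac{b_{r'}(x)}{b_{\hat r}(x)}=e^{-I-\tau(k-x)},\qquad I=n\int_{\hat r}^{r'}\big(\psi(r')-\psi(y)\big)\,dy.$$

For $X\sim\mathrm{Bin}(n,\hat r)$ we have $\mathbb P\{X\le k\}\ge1/2$ and $\mathbb E(k-X)_+=\frac12\mathbb E|X-k|\le\frac12\sqrt k$. Jensen's inequality, applied conditionally on $X\le k$, gives $F_{r'}(k)\ge\frac12e^{-I-\tau\sqrt k}$. By (a),

$$\ln\Gamma\le\ln2+n\int_{\hat r}^{r'}\big(\psi(r)-\psi(y)\big)\,dy+\tau\sqrt k.$$

Finally, $\psi'\le1/(\hat r(1-r))$ on $[\hat r,r]$, and integration gives the claim. □

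## References

1. Oneto, L.; Ridella, S. Distribution-dependent weighted union bound. *Entropy* **2021**, *23*, 101.
2. Clopper, C.J.; Pearson, E.S. The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika* **1934**, *26*, 404–413.
3. Langford, J.; McAllester, D. Computable shell decomposition bounds. *J. Mach. Learn. Res.* **2004**, *5*, 529–547.
4. Zrnic, T.; Fithian, W. Locally simultaneous inference. arXiv:2212.09009.
5. Zrnic, T.; Fithian, W. A flexible defense against the winner's curse. arXiv:2411.18569.
6. Shi, K.; Barber, R.F. Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403.
7. Painsky, A. Inferring the winner among dependent binomials. arXiv:2612.20565.
8. Lugosi, G.; Wegkamp, M. Complexity regularization via localized random penalties. *Ann. Stat.* **2004**, *32*, 1679–1697.
9. Bartlett, P.L.; Bousquet, O.; Mendelson, S. Local Rademacher complexities. *Ann. Stat.* **2005**, *33*, 1497–1537.
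10. Oneto, L.; Anguita, D.; Ridella, S. A local Vapnik–Chervonenkis complexity. *Neural Netw.* **2016**, *82*, 62–75.
11. Catoni, O. *PAC-Bayesian Supervised Classification*; Institute of Mathematical Statistics, 2007.
12. Lee, J.D.; Sun, D.L.; Sun, Y.; Taylor, J.E. Exact post-selection inference, with application to the lasso. *Ann. Stat.* **2016**, *44*, 907–927.
13. Hung, K.; Fithian, W. Rank verification for exponential families. *Ann. Stat.* **2019**, *47*, 758–782.
14. Chaudhuri, K.; Hsu, D.; Song, S. The large margin mechanism for differentially private maximization. In *Advances in Neural Information Processing Systems*, 2014.
15. Ding, J.; Eldan, R.; Zhai, A. On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.* **2015**, *43*, 3468–3493.
16. Campi, M.C.; Garatti, S. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* **2008**, *19*, 1211–1230.
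17. Zhivotovskiy, N. Optimal learning via local entropies and sample compression. arXiv:1706.01124.
18. Høgsgaard, M.M. Tight generalization bound for AdaBoost. arXiv:2607.26838.
19. Bassalygo, L.A. New upper bounds for error correcting codes. *Probl. Inf. Transm.* **1965**, *1*, 32–35.
20. Fox, J.; Sudakov, B. Dependent random choice. *Random Struct. Algorithms* **2011**, *38*, 68–99.
21. Kaas, R.; Buhrman, J.M. Mean, median and mode in binomial distributions. *Stat. Neerl.* **1980**, *34*, 13–18.
22. Daniels, H.E. The statistical theory of the strength of bundles of threads. I. *Proc. R. Soc. Lond. A* **1945**, *183*, 405–435.
23. Chung, F.R.K.; Graham, R.L.; Frankl, P.; Shearer, J.B. Some intersection theorems for ordered sets and graphs. *J. Comb. Theory Ser. A* **1986**, *43*, 23–37.
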